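# The Price of Jacobian-Free Distillation of Electrostatic Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Poisson Flow Matching (IPFM) distills a PFGM++ model with auxiliary dimension $D$, using a backward pass through the teacher and the student in every generator update. In the diffusion limit $D=\infty$, distribution matching distillation (DMD) avoids this pass and uses only the two outputs. We prove that avoiding it has a price at every finite $D\ge3$, in every data dimension $N\ge2$.

We consider all smooth update rules of linear growth that evaluate the exact teacher and student once, at the perturbed sample, with noise levels in a compact range. If such a rule estimates the gradient of *any* loss of the generator's distribution, it must be a score-function (REINFORCE) estimator. Its second moment is then at least $(N-1)/(2\tau\kappa)$ times its squared mean. Here $\tau$ is the noise variance per coordinate, and $\kappa$ bounds the Fisher information of the generator's smooth positive density. The same bound holds for the linearization at the optimum of any such rule that never repels a generator from the data.

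On a Gaussian example the bound is tight, whereas the ratio for DMD at $D=\infty$ equals one. For exact fields, one forward-mode derivative per network gives an unbiased IPFM gradient, whose ratio on that example is bounded by a constant.

## 1 Introduction

Electrostatic generative models treat data as charges and sample by following field lines (Xu et al., 2022). PFGM++ (Xu et al., 2023) indexes them by an auxiliary dimension $D$, with diffusion models at $D=\infty$. Shlenskii & Korotin (2025) introduced IPFM to distill these models into few-step generators. Their method extends Score Identity Distillation (Zhou et al., 2024) to finite $D$.

However, IPFM differentiates through both the teacher and the student. Its authors list this as a limitation and report roughly three times the memory of teacher training. For diffusion models there is a well-known remedy: move each generated sample along the difference of the two denoisers (Wang et al., 2023; Luo et al., 2023; Yin et al., 2024). We call this update DMD. Since so much of diffusion practice transfers to finite $D$, one might expect DMD, or some nonlinear correction of it, to transfer too. We show that doing so sacrifices either stability or low variance.

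**Our main contributions**, for exact fields, $N\ge2$ and $3\le D<\infty$, are:

- **Lower bounds.** Among the Jacobian-free rules of Definition 3.1, only score-function estimators can be gradients of a distributional loss. For smooth generator densities with bounded Fisher information, and bounded noise levels, their relative second moment grows at least linearly in $N$ (Theorem 3.3). Asking only for local stability gives the same bound at the optimum (Theorem 3.5).
- **Matching constructions.** The bound is attained up to a constant on Gaussian data, where one Jacobian-vector product per network removes the factor $N$ (Propositions 3.6 and 4.1). We also give a diagonal Gaussian generator that DMD pushes away from the data once $N/D$ exceeds an absolute constant (Proposition 4.2).

## 2 Background

We recall PFGM++ in denoising form (§2.1) and the generator updates to be compared (§2.2).

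### 2.1 PFGM++ and Its Denoising Residual

**Perturbation kernel.** PFGM++ perturbs $y\in\mathbb R^N$ to $x=y+z$, where $z$ has density
$$K_r(z)\propto(|z|^2+r^2)^{-(N+D)/2}.$$
Equivalently, $z=\sqrt s\,Z$ with $s=r^2/S$, for independent $Z\sim\mathcal N(0,I)$ and $S\sim\chi^2_D$. With $\sigma=r/\sqrt D$ fixed, the kernel tends to $\mathcal N(0,\sigma^2I)$ as $D\to\infty$.

**Residual.** For a distribution $q$ of $y$, let
$$a_q(x,r)=\mathbb E_q[z\mid x].$$
The optimal denoiser is $x-a_q$, and the normalized electrostatic field is $\sqrt D\,a_q/r$. We write $q$ for the data and $p$ for the generator's distribution, so $a_q$ is the teacher and $a_p$ is the student.

**Standing assumptions.** Unless stated otherwise, $N\ge2$, $3\le D<\infty$, and both residuals are exact. The level $r$ is drawn from a probability measure $\lambda$ on $[r_-,r_+]\subset(0,\infty)$, which may be a single atom. The condition $D\ge3$ says that the noise has finite variance,
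$$\tau:=\mathbb Ez_1^2=\mathbb E_\lambda r^2/(D-2).$$

### 2.2 Generator Updates

Each method draws $y\sim p$ from a generator $G_\theta$, then $r\sim\lambda$ and $z\sim K_r$. It computes a vector $g\in\mathbb R^N$ and descends along $(\partial_\theta G_\theta)^\top g$. In particular, $g$ is the stochastic gradient for the generator's output bias. We measure its noise by
$$V(g)=\frac{\mathbb E|g|^2}{|\mathbb Eg|^2}.$$
A mini-batch needs $V(g)-1$ samples before its signal matches its noise.

**IPFM.** With regularization weight $\alpha$, the per-sample loss is
$$\ell=|z-a_q|^2-|z-a_p|^2-(2\alpha-1)|a_q-a_p|^2 .$$
Differentiating in $y$ at fixed $z$ gives
$$g_{\rm IPFM}=(\nabla_xa_q)^\top e_q+(\nabla_xa_p)^\top e_p,\qquad e_q=\frac{\partial\ell}{\partial a_q},\quad e_p=\frac{\partial\ell}{\partial a_p}.\tag{1}$$

**DMD.** For a positive continuous weight $w$,
$$g_{\rm DMD}=w(r)\,(a_q-a_p).\tag{2}$$
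At $D=\infty$, Tweedie's formula (Efron, 2011) makes (2) an unbiased gradient of a weighted KL divergence between the perturbed distributions.

## 3 Method

We define the class of rules in §3.1 and state the lower bounds in §3.2. A forward-mode alternative follows in §3.3, and §3.4 discusses earlier work. Proofs are deferred to Appendix A.

### 3.1 The Jacobian-Free Distillation Problem

**Definition 3.1** (Jacobian-Free Rule). A Jacobian-free rule is an update
$$g=\Psi\big(y,x,r,a_q(x,r),a_p(x,r)\big),\qquad\Psi(y,x,r,a,a)=0,$$
where $\Psi(y,x,r,a,a')$ is smooth in $(y,a,a')$. We require $\Psi$ and each of these derivatives to be jointly continuous and, for every $R$, to be $O(1+|x|)$ uniformly over $|y|\le R$, $r\in[r_-,r_+]$ and $|a|,|a'|\le R(1+|x|)$.

DMD is such a rule. Another is obtained by differentiating the kernel instead of the networks in the unregularized IPFM loss:
$$g_{\rm SF}=2(a_q-a_p)+\big(|z-a_q|^2-|z-a_p|^2\big)\frac{(N+D)\,z}{|z|^2+r^2}.\tag{3}$$
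This is the score-function estimator (Williams, 1992) of the IPFM gradient.

We ask rules to behave correctly only on a benign class of data. Let $\mathcal B$ be the smooth functions on $\mathbb R^N$ bounded above and below by positive constants. Let $\mathcal P$ be the densities proportional to $\rho(y)e^{-|y|^2/L^2}$ with $\rho\in\mathcal B$ and $L\ge1$.

**Definition 3.2** (Conservative and Stable Rules).

**(a)** A rule is *conservative at* a smooth positive density $p$ if $\mathbb E\langle g,\xi(y)\rangle=0$ for every $q\in\mathcal P$ and every vector field $\xi\in C_c^\infty$ with $\operatorname{div}(p\xi)=0$.

**(b)** For $q\in\mathcal P$ and $\xi\in C_c^\infty$, take the generator $G_\theta(y_0)=y_0+\theta\xi(y_0)$ with $y_0\sim q$. Let $U(\theta)=\mathbb E\langle g,\partial_\theta G_\theta\rangle$ be its expected update, so $U(0)=0$. A rule is *stable* if $U'(0)\ge0$ for all such $q$ and $\xi$.

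Suppose that, for every smooth generator, the expected update is the gradient of some loss $\mathcal L(p_\theta,q)$. Then (a) holds, because the flow of $\xi$ leaves $p$ unchanged. Condition (b) does not involve a loss. When it fails, the training flow $\dot\theta=-U(\theta)$ of some generator moves away from the data, however close it starts.

### 3.2 Lower Bounds

Call a density $p$ *$\kappa$-regular* if it is smooth and positive and $\mathbb E_p[\nabla\log p\,\nabla\log p^\top]\preceq\kappa I$.

**Theorem 3.3** (Conservative Rules Are Score-Function Estimators). *Let $p$ be $\kappa$-regular, and let $\Psi$ be a Jacobian-free rule that is conservative at $p$. Then there is a scalar function $h(y,x,r,a)$ such that, for all $r\in\operatorname{supp}\lambda$,*
$$\Psi\big(y,x,r,a,a_p(x,r)\big)=\nabla_yh+h\,\nabla_y\log K_r(x-y).$$
*Consequently, for every data distribution $q$,*
$$\mathbb E|g|^2\ \ge\ \frac{N-1}{2\tau\kappa}\,|\mathbb Eg|^2.\tag{4}$$

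Here $\Psi$ may be designed with full knowledge of $p$. The obstruction therefore comes from the access to the teacher alone. It translates into a bound on training time.

**Corollary 3.4** (Sample Complexity). *Let $q$ be $\kappa$-regular and $p_\theta=q(\cdot-\theta)$, and suppose that $V_0:=(N-1)/(2\tau\kappa)>1$. Run mini-batch SGD from $\theta_0$ with Jacobian-free rules that are conservative at the current $p_\theta$. Batch sizes are deterministic, and each step size may depend on all earlier batches. After $n$ samples in total,*
$$\mathbb E|\theta|^2\ge e^{-n/(V_0-1)}|\theta_0|^2 .$$

Giving up the loss does not help near the optimum.

**Theorem 3.5** (Stable Rules Pay the Same Price). *Let $\Psi$ be a stable Jacobian-free rule and let $p$ be $\kappa$-regular. For any measurable perturbation $\dot a(x,r)$ of the teacher around $a_p$, the linearized update*
$$\dot g=\partial_a\Psi(y,x,r,a_p,a_p)\,\dot a$$
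*satisfies (4). Moreover, the DMD rule (2) is not stable, for any $w$ and $\lambda$.*

### 3.3 Forward-Mode Implementation

The teacher's Jacobian is symmetric for diffusion models. At finite $D$ it is symmetric up to an explicit term of rank at most two.

**Proposition 3.6** (IPFM Without a Backward Pass Through the Fields). *Every exact residual $a$ satisfies, for all $e\in\mathbb R^N$,*
$$(\nabla_xa)^\top e=(\nabla_xa)\,e+\frac{a\,\langle e,\partial_ra\rangle-\langle e,a\rangle\,\partial_ra}{r}.\tag{5}$$

Thus two Jacobian-vector products (JVPs) per network compute (1) exactly. Split $g_{\rm IPFM}=g^{(1)}+g^{(2)}$ according to the two terms of (5). Let $g_{\rm JVP}=2g^{(i)}$, with $i$ chosen by a fair coin. This estimator is unbiased for (1) and needs one JVP per network.

### 3.4 Connection to Earlier Work

The closest result is that of Franz et al. (2026) on drifting models. They show that a difference of normalized mean-shift fields generally has nonzero curl for non-Gaussian kernels. They repair it with a different normalizing kernel sum, which a PFGM++ teacher does not output. Their result concerns one particular field. Ours covers every nonlinear rule of Definition 3.1, allows curls to cancel across noise draws and noise levels, and bounds the variance of the rules that remain.

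Kornilov et al. (2026) extend IPFM-type objectives to general matching models, again differentiating through the teacher. Dimension factors are familiar in zeroth-order optimization (Duchi et al., 2015), where a query returns a scalar. Here a query returns a vector, and the factor disappears at $D=\infty$.

Our proof borrows from inverse problems the ideas of testing against products of exponential solutions (Calderón, 1980) and of higher-order linearization. Cârstea & Feizmohammadi (2020) prove that triple tensor products of gradients of harmonic functions have dense span on bounded domains in dimension at least three. They use frequencies in the ratio $1:1:-2$, as we do. We have only the fields of charges on a hyperplane, on an unbounded domain, so we give a separate argument. Identity (5) is the classical integrability condition for the direction of a gradient field, written in PFGM++ coordinates.

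## 4 Results on Gaussian Data

Two exact calculations address **(a)** whether (4) is tight, and **(b)** whether DMD fails for a natural generator.

**Tightness of the Lower Bound.** Let $p=\mathcal N(0,I)$ and $q=\mathcal N(\varepsilon b,I)$ with $|b|=1$. Use one noise level with $1\le\sigma\le\sqrt N$, and put $\dot g=\partial_\varepsilon g|_{\varepsilon=0}$.

**Proposition 4.1** (Learning a Gaussian Mean). *For $N$ above an absolute constant, $V(\dot g)$ is as follows. All implied constants are absolute, and in particular independent of $D\ge3$.*

| Update | Access to each network | $D$ | $V(\dot g)$ |
|---|---|---|---|
| DMD | output | $\infty$ | $1$ |
| Best Jacobian-free rule that is conservative at $p$ or stable | output | finite | $\Theta(N/\sigma^2)$ |
| IPFM | output and backward pass | finite | $\Theta(1)$ |
| $g_{\rm JVP}$ | output and one JVP | finite | $\Theta(1)$ |

*The order in the second row is attained by (3), which is both conservative and stable.*

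**Failure of DMD at Finite $D$.** Split the coordinates into blocks of sizes $N_1=\lfloor N/200\rfloor$ and $N_2=N-N_1$. For a standard Gaussian latent $(Z_1,Z_2)$, let
$$G_\theta=\big(e^{\theta}Z_1,\ \Lambda e^{-\theta/12}Z_2\big),$$
and let the data be the law of $G_0$.

**Proposition 4.2** (DMD Repels a Diagonal Generator). *Use (2) with $w=1$ at the single level $\sigma=1$. There is an absolute constant $C_0$ such that, if $D\ge3$ and $N\ge C_0D$, then $U'(0)\le-N/40$ for all sufficiently large $\Lambda$.*

The mechanism is that the realized noise variance $s$ is random at finite $D$, so the teacher infers it from $x$. It reads excess spread in the first block as extra noise. It then shrinks the second block, which is already too narrow.

## 5 Discussion and Limitations

**Potential Impact.** At finite $D$, derivatives of the teacher carry information that its output alone cannot supply cheaply. The backward pass of IPFM can be replaced by a forward-mode derivative. Within the class of Definition 3.1, removing derivatives altogether costs either stability or the factor in (4).

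**Limitations.** The lower bounds do not cover rules that combine several teacher evaluations per sample, trajectory-based methods such as consistency distillation, or $D\in\{1,2\}$. They are informative when $\tau\kappa\ll N$. They also demand exact conservativity or stability, so DMD may still work for particular generators and data. Identity (5) need not hold for trained networks, and we report no experiments.

## A Proofs

Both lower bounds follow from the same chain:

1. Conservativity or stability makes the curl of the *averaged* update vanish.
2. At finite $D$, the curl must then vanish *before* averaging (Lemma A.3).
3. An update whose curl vanishes before averaging is noisy (Lemma A.1).

### A.1 Three Lemmas

**Lemma A.1.** *Let $p$ be $\kappa$-regular. Suppose that $y\mapsto K_r(x-y)g(y,x,r)$ is $C^1$ and curl-free for every $x$ and every $r\in\operatorname{supp}\lambda$. Then (4) holds.*

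*Proof.* We may assume $\mathbb E|g|^2<\infty$. Fix a unit vector $b$ and a cutoff $\chi\in C_c^\infty$. For fixed $x$, with $z=x-y$, define the antisymmetric matrix
$$A_{ij}(y)=\chi p\,(b_iz_j-z_ib_j).$$
Putting $\omega=\chi\nabla\log p+\nabla\chi$, we have
$$\sum_j\partial_{y_j}A_{ij}=p\,\big[b\langle\omega,z\rangle-z\langle\omega,b\rangle-(N-1)\chi b\big]_i .$$
Since $K_rg$ has a symmetric Jacobian in $y$, integration by parts gives $\int\sum_{i,j}K_rg_i\,\partial_{y_j}A_{ij}\,dy=0$. Integrate over $x$ and $r$, and dilate the cutoff so that $\chi\to1$ and $\omega\to\nabla\log p$ in $L^2(p)$. This yields
$$(N-1)\,\mathbb E\langle g,b\rangle=\mathbb E\big\langle g,\ b\langle\omega,z\rangle-z\langle\omega,b\rangle\big\rangle,\qquad\omega=\nabla\log p(y).$$
The noise is independent of $y$ and has covariance $\tau I$. Hence
$$\mathbb E\big|b\langle\omega,z\rangle-z\langle\omega,b\rangle\big|^2=\tau\,\mathbb E\big[|\omega|^2+(N-2)\langle\omega,b\rangle^2\big]\le2\tau\kappa(N-1).$$
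Apply Cauchy–Schwarz with $b$ parallel to $\mathbb Eg$. ∎

For a bounded smooth function $f$, define
$$u_f(x,r)=\mathbb E_{z\sim K_r}f(x-z),\qquad J_f(x,r)=\mathbb E_{z\sim K_r}[z\,f(x-z)].$$
For $\rho\in\mathcal B$, put $a_\rho=J_\rho/u_\rho$. Its derivative along $\rho+tf$ at $t=0$ is
$$\dot a_{\rho,f}=(J_f-a_\rho u_f)/u_\rho .$$
Let $q_L\in\mathcal P$ be proportional to $\rho\gamma_L$, where $\gamma_L(y)=e^{-|y|^2/L^2}$.

**Lemma A.2.** *For every distribution $q$, we have $\mathbb E_q[|z|\mid x]\le C_q(1+|x|)$ on $[r_-,r_+]$. For $q=q_L$, the constant can be chosen independent of $L$. As $L\to\infty$, pointwise,*
$$a_{q_L}\to a_\rho,\qquad\operatorname{Cov}_{q_L}\big(z,(f/\rho)(y)\mid x\big)\to\dot a_{\rho,f}.$$

*Proof.* Choose $R$ with $q(|y|\le R)\ge\frac12$, and let $t=|x|+R$. Write $K_r(t)$ for the value of the kernel at radius $t$. The density of $x$ is at least $K_r(t)/2$. For $|z|>t$ we have $|z|K_r(z)\le\sqrt{t^2+r^2}\,K_r(t)$. So $\mathbb E_q[|z|\mid x]\le t+2\sqrt{t^2+r^2}$.

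If $|z|>2|x|+1$ and $|z'|\le1$, then $\gamma_L(x-z)\le\gamma_L(x-z')$. Therefore
$$\mathbb E_{q_L}[|z|\mid x]\le\frac{\sup\rho}{\inf\rho}\Big(2|x|+1+\frac{\mathbb E|z|}{\mathbb P(|z|\le1)}\Big).$$
The limits follow from dominated convergence, since $\gamma_L\uparrow1$. ∎

**Lemma A.3** (Rigidity). *Let $\Gamma(x,r,a)\in\mathbb R^N$ be smooth in $a$. Assume that $\Gamma$ and each of its $a$-derivatives are jointly continuous and bounded by an integrable function of $x$, uniformly in $r$ and in bounded $a$. Suppose that*
$$\iint\big\langle\Gamma(x,r,a_\rho),\dot a_{\rho,f}\big\rangle\,dx\,\lambda(dr)=0\tag{6}$$
*for all $\rho\in\mathcal B$ and all bounded smooth $f$. Then $\Gamma(\cdot,r,\cdot)=0$ for every $r\in\operatorname{supp}\lambda$.*

*Proof.* **Step 1: Homogeneous coordinates and plane waves.** Let $\mathcal H=\mathbb R^N\times(0,\infty)$, with points $F=(J,u)$, and write $F_f=(J_f,u_f)$. For $\rho\in\mathcal B$, the field $F_\rho$ stays in a compact subset of $\mathcal H$. At any fixed $(x,r)$,
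$$\{F_\rho(x,r):\rho\in\mathcal B\}=\mathcal H.\tag{7}$$
Indeed, the left side is a convex cone. Concentrating $\rho$ near $x-z$ shows that its closure contains $(z,1)$ for every $z$. A convex subset of $\mathbb R^{N+1}$ contains the interior of its closure, which gives (7).

Call $B(x,r,F)\in\mathbb R^{N+1}$ *admissible* if it is smooth and homogeneous of negative degree in $F$, and has the continuity and integrability assumed of $\Gamma$, uniformly on compact subsets of $\mathcal H$. Derivatives in $F$ preserve admissibility. By homogeneity, an admissible $B$ tends to $0$ as $u\to\infty$ with $J$ fixed. Define
$$I_r[B]=\int\langle B(x,r,F_\rho),F_f\rangle\,dx,$$
which is continuous in $r$. Hypothesis (6) says that $\int I_r[B_0]\,\lambda(dr)=0$ for all $\rho$ and $f$, where
$$B_0=u^{-1}\big(\Gamma,\,-\langle\Gamma,a\rangle\big)\big|_{a=J/u}.$$
This $B_0$ is admissible and satisfies $\langle B_0,F\rangle=0$.

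We may differentiate such identities in $\rho$ along bounded smooth directions. The result is multilinear in these directions and in $f$, so complex ones are allowed, with all pairings extended bilinearly. For $f(y)=e^{i\langle\nu,y\rangle}$, conditioning on $S$ gives
$$F_f=e^{i\langle\nu,x\rangle}\big(-ir^2\psi(r|\nu|)\,\nu,\ \varphi(r|\nu|)\big),\tag{8}$$
where
$$\varphi(t)=\mathbb E\,e^{-t^2/2S},\qquad\psi(t)=\mathbb E\big[S^{-1}e^{-t^2/2S}\big].$$
Both functions are positive and bounded. For every integer $j\ge0$, the integrals of $t^j\varphi$ and $t^j\psi$ over $(0,\infty)$ are multiples of $\mathbb ES^{(j\pm1)/2}$, hence finite.

The ratio $\psi/\varphi$ is **strictly decreasing**, because its derivative in $t^2/2$ is minus the variance of $1/S$ under a tilted law. This is where finite $D$ is needed. For Gaussian noise the corresponding ratio is constant.

**Step 2: At a fixed level $r$, if $B$ is admissible and $I_r[B]=0$ for all $\rho$ and $f$, then $B(\cdot,r,\cdot)=0$.** Let $n=(0,1)\in\mathbb R^{N+1}$, and identify $\nu\in\mathbb R^N$ with $(\nu,0)$. The amplitude in (8) is a positive multiple of
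$$\zeta(\nu)=m(|\nu|)\,n-i\nu,\qquad m(k)=\frac{\varphi(rk)}{r^2\psi(rk)},$$
and $m$ is strictly increasing. Fix $\rho$ and define
$$T_\eta[v,v']=\int e^{i\langle\eta,x\rangle}\big\langle(v\cdot\nabla_F)B(x,r,F_\rho),\,v'\big\rangle\,dx .$$
Differentiating $I_r[B]=0$ once gives
$$T_\eta[\zeta(\nu),\zeta(\eta-\nu)]=0\qquad\text{for all }\nu,\eta.\tag{9}$$
Exchanging $\nu$ and $\eta-\nu$ shows that the symmetric part $T^s_\eta$ also satisfies (9). Taking $\nu=0$ gives
$$iT^s_\eta[n,\eta]=m(|\eta|)\,T_\eta[n,n].$$
Next take $\nu=\eta/2+te$ with a unit vector $e\perp\eta$, which exists because $N\ge2$. With $k^2=|\eta|^2/4+t^2$, we obtain
$$m(k)\big(m(k)-m(|\eta|)\big)\,T_\eta[n,n]=\tfrac14T_\eta[\eta,\eta]-t^2\,T_\eta[e,e].$$

If $T_\eta[n,n]\ne0$, then $m^2-m(|\eta|)m$ is affine in $k^2$ for large $k$. Suppose this happens for two different values of $|\eta|$. Then both $m$ and $m^2$ are affine in $k^2$ for large $k$, so $m$ is eventually constant, a contradiction. Thus $T_\eta[n,n]$ vanishes off at most one sphere, and hence everywhere by continuity.

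This quantity is the Fourier transform of $\partial_uB_u(x,r,F_\rho)$, where $B_u$ is the last component of $B$. By (7), $\partial_uB_u=0$ identically. Letting $u\to\infty$ gives $B_u=0$.

Now $T_\eta[\cdot,n]=0$, so (9) becomes $T_\eta[\zeta(\nu),\eta-\nu]=0$. For any unit $e$, subtracting the cases $\nu=ke$ and $\nu=-ke$ gives
$$m(k)\,T_\eta[n,e]+iT_\eta[e,\eta]=0\qquad\text{for all }k>0.$$
Since $m$ is not constant, $T_\eta[n,e]=0$. As before, the remaining components of $B$ are independent of $u$ and therefore vanish.

**Step 3: Separating noise levels.** Let $Q>0$ on $(0,\infty)$ satisfy $\int_0^\infty t^jQ\,dt<\infty$ for every integer $j\ge0$. Suppose that $h$ is continuous and
$$\int Q(kr)h(r)\,\lambda(dr)=0\qquad\text{for all }k>0.$$
Multiplying by $k^j$ and integrating in $k$ gives $\int r^{-j-1}h\,d\lambda=0$ for all $j$. By Weierstrass approximation in $1/r$, the function $h$ vanishes on $\operatorname{supp}\lambda$.

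**Step 4: Conclusion.** Write $\partial_e$ for the derivative in $J$ along a unit vector $e$. Differentiate $\int I_r[B_0]\,d\lambda=0$ along plane waves with frequencies $ke$ and $-ke$. The phases cancel, and by (8) the effect is to apply to $B_0$ the operator
$$\varphi(rk)^2\,\partial_u^2+r^4k^2\psi(rk)^2\,\partial_e^2 .$$
Subtract the same identity for another unit vector $e'$. Step 3 with $Q=\psi^2$, followed by Step 2, shows that $(\partial_e^2-\partial_{e'}^2)B_0=0$ on $\operatorname{supp}\lambda$.

So each component of $B_0$ has a $J$-Hessian of the form $cI$. For $i\ne j$, the derivative $\partial_jc$ equals $\partial_i$ of an off-diagonal entry, which is zero. All third $J$-derivatives of $B_0$ therefore vanish on $\operatorname{supp}\lambda$.

Next use the frequencies $ke$, $ke$ and $-2ke$. The resulting operator is
$$\big(\varphi(rk)\partial_u-ir^2k\psi(rk)\partial_e\big)^2\big(\varphi(2rk)\partial_u+2ir^2k\psi(2rk)\partial_e\big).$$
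Its odd part under $e\mapsto-e$ is a multiple of $\partial_e^3$ plus
$$-2ir^2k\,Q(rk)\,\partial_u^2\partial_e,\qquad Q(t)=\varphi(t)\big[\psi(t)\varphi(2t)-\varphi(t)\psi(2t)\big].$$
The $\partial_e^3$ term annihilates $B_0$. Since $\psi/\varphi$ is strictly decreasing, $0<Q\le\psi$. Steps 3 and 2 now give $\partial_u^2\partial_eB_0=0$ on $\operatorname{supp}\lambda$.

Thus $\partial_eB_0$ is affine in $u$ and tends to zero, so it vanishes. Hence $B_0=v(x,r)/u$ for some vector $v$. The identity $\langle B_0,F\rangle=0$ on $\mathcal H$ forces $v=0$, and so $\Gamma=0$. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.3.* For $q\in\mathcal P$, let
$$\bar g(y)=\iint K_r(x-y)\,\Psi(y,x,r,a_q,a_p)\,dx\,\lambda(dr).$$
We have $|\nabla K_r|\le CK_r$. By Lemma A.2 and Definition 3.1, the integrand and its first $y$-derivatives are $O((1+|x|)^{1-N-D})$, locally uniformly in $y$. So $\bar g$ is $C^1$.

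For $\chi\in C_c^\infty$ and coordinate vectors $e_i,e_j$, the field $\xi=(e_i\partial_j\chi-e_j\partial_i\chi)/p$ satisfies $\operatorname{div}(p\xi)=0$. Conservativity then says $\int\chi\,(\partial_i\bar g_j-\partial_j\bar g_i)=0$. Hence $\bar g$ is curl-free.

Fix $y,i,j$, and put
$$\Omega(x,r,a)=\big[\partial_{y_i}(K_r\Psi_j)-\partial_{y_j}(K_r\Psi_i)\big]\big(y,x,r,a,a_p(x,r)\big).$$
We have shown that $\iint\Omega(x,r,a_q)\,dx\,d\lambda=0$ for all $q\in\mathcal P$. Take $q=q_L$ and let $L\to\infty$. Lemma A.2 and dominated convergence give the same identity with $a_\rho$, for every $\rho\in\mathcal B$. Differentiating in $\rho$ yields (6) with $\Gamma=\nabla_a\Omega$.

By Lemma A.3, $\Omega$ is independent of $a$ on $\operatorname{supp}\lambda$. It vanishes at $a=a_p(x,r)$, so it vanishes for all $a$. Thus $K_r\Psi$ is curl-free in $y$, and equals $\nabla_y(K_rh)$ for a scalar $h$. Lemma A.1 gives (4). ∎

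*Proof of Corollary 3.4.* Condition on the past, and let $\hat g$ be the mean of a batch of size $k$. We may assume $\mathbb E|g|^2<\infty$, since otherwise any nonzero step has infinite mean squared error. By (4),
$$\mathbb E|\hat g|^2\ge\big(1+(V_0-1)/k\big)|\mathbb Eg|^2.$$
Minimizing over the step size $t$ and using Cauchy–Schwarz,
$$\mathbb E|\theta-t\hat g|^2\ge\frac{|\theta|^2}{1+k/(V_0-1)}\ge e^{-k/(V_0-1)}|\theta|^2.$$
Iterate over the batches. ∎

*Proof of Theorem 3.5.* Let $A(y,x,r,a)=\partial_a\Psi(y,x,r,a,a')|_{a'=a}$. Since $\Psi$ vanishes on the diagonal, $\partial_{a'}\Psi=-A$ there.

For the generator of Definition 3.2(b) and small $\theta$, we have $p_\theta=q(1+\theta f_\theta)$, where $f_\theta\to f:=-\operatorname{div}(q\xi)/q$ uniformly. Bayes' rule gives
$$a_{p_\theta}-a_q=\frac{\theta\operatorname{Cov}_q(z,f_\theta\mid x)}{1+\theta\,\mathbb E_q[f_\theta\mid x]},$$
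which is $O(|\theta|(1+|x|))$ by Lemma A.2. Therefore
$$U'(0)=-\int\langle H_{q,f},\xi\rangle\,q\,dy,\tag{10}$$
where
$$H_{q,f}(y)=\iint K_r(x-y)\,A(y,x,r,a_q)\operatorname{Cov}_q(z,f\mid x)\,dx\,d\lambda.$$
Here and below, the integrands and their first $y$-derivatives are $O((1+|x|)^{2-N-D})$. This is integrable because $D\ge3$.

Add $t\xi_1$ to $\xi$, where $\xi_1\in C_c^\infty$ and $\operatorname{div}(q\xi_1)=0$. This leaves $f$ unchanged, so (10) is affine in $t\in\mathbb R$. Stability forces its slope to vanish. As in the proof of Theorem 3.3, $H_{q,f}$ is curl-free.

Every $f\in C_c^\infty$ with $\int fq=0$ arises in this way, because a test function of integral zero is the divergence of a test vector field. Every bounded smooth $f$ is, up to a constant, a bounded pointwise limit of such functions. Constants do not affect the covariance. So $H_{q,f}$ is curl-free for all bounded smooth $f$.

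Apply this to $q_L$ and $f/\rho$, and let $L\to\infty$. For fixed $y,i,j$, Lemma A.2 gives (6) with
$$\Gamma_k=\partial_{y_i}(K_rA_{jk})-\partial_{y_j}(K_rA_{ik}).$$
By Lemma A.3, $K_rAc$ is curl-free in $y$ for every $c\in\mathbb R^N$ and $r\in\operatorname{supp}\lambda$. Taking $c=\dot a(x,r)$ and applying Lemma A.1 proves (4) for $\dot g$.

For DMD, $A=w(r)I$. The field $K_r(x-y)c$ is not curl-free when $c\ne0$ and $N\ge2$. So DMD is not stable. ∎

*Proof of Proposition 3.6.* Let $\Phi(x,r)=\int(|x-y|^2+r^2)^{-(N+D-2)/2}\,q(dy)$. Then $v:=a/r=\nabla_x\Phi/\partial_r\Phi$. Direct differentiation gives
$$\partial_iv_j+v_j\,\partial_rv_i=\frac{\partial_i\partial_j\Phi-v_iv_j\,\partial_r^2\Phi}{\partial_r\Phi},$$
which is symmetric in $i$ and $j$. Hence $\partial_ia_j+a_j\partial_ra_i/r$ is symmetric too. Contracting with $e_j$ gives (5). ∎

### A.3 Proofs for Section 4

*Proof of Proposition 4.1.* At $D=\infty$, the difference $a_q-a_p=-\varepsilon b\,\sigma^2/(1+\sigma^2)$ is deterministic, so $V=1$.

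**Lower bound.** For both kinds of rule, the proofs above show that $K_r\dot g$ is curl-free in $y$. Here $\kappa=1$ and $\tau\le3\sigma^2$. Lemma A.1 gives $V\ge(N-1)/(6\sigma^2)$.

**The rule (3) qualifies.** At fixed $x$ and with $\alpha=\frac12$, we have $K_rg_{\rm SF}=\nabla_y(K_r\ell)$. So $\bar g$ is a gradient and the rule is conservative. Also $K_rAc=-2\nabla_y(K_r\langle z-a,c\rangle)$. Integrating (10) by parts gives
$$U'(0)=2\,\mathbb E|\operatorname{Cov}_q(z,f\mid x)|^2\ge0,$$
so the rule is stable.

**Means.** Let $\beta=1/(1+s)$. Write $\bar\beta$ for its posterior mean given $x$, and $\mu_j$ for its posterior central moments. The posterior is the prior tilted by $\beta^{N/2}e^{-\beta|x|^2/2}$, and $a_p=(1-\bar\beta)x$. Hence
$$M:=\nabla_xa_p=(1-\bar\beta)I+\mu_2xx^\top,$$
$$\partial_bM=\mu_2\big(\langle x,b\rangle I+bx^\top+xb^\top\big)-\mu_3\langle x,b\rangle xx^\top.$$
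Put $e=z-a_p=\mathbb E[y\mid x]-y$. The teacher's perturbation is $\dot a=-Mb$, and the regularizer is of second order in $\varepsilon$. So
$$\tfrac12\dot g_{\rm IPFM}=-M^2b+(\partial_bM)e,\qquad\tfrac12\dot g_{\rm SF}=-Mb+\langle e,Mb\rangle\frac{(N+D)z}{|z|^2+r^2}.$$
Given $y$, both right-hand sides have mean $\nabla_y\mathbb E[\langle e,Mb\rangle\mid y]$. Since $\mathbb E[e\mid x]=0$, their common expectation is $-\mathbb EM^2b$. By Jensen's inequality,
$$\langle b,\mathbb EM^2b\rangle\ge(\mathbb E[1-\beta])^2\ge\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^2\ge\frac14 .$$

**Second moments.** Write $X=O(N^\gamma)$ if, for each $k$, we have $\|X\|_{L^k}\le C_kN^\gamma$ for all large $N$, uniformly in $D$ and $\sigma$. By Hölder's inequality these bounds multiply.

The variable $W=\beta|x|^2$ is $\chi_N^2$, and $|x|^{2j}\mu_j$ is its $j$-th conditional central moment. Using $|x|^2\ge W$ and the isotropy of $x$,
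$$|x|^{2j}\mu_j=O(N^{j/2}),\qquad|x|^{-1}=O(N^{-1/2}),\qquad\langle x,b\rangle/|x|=O(N^{-1/2}).$$
Also $|e|=O(N^{1/2})$ and $\langle e,b\rangle=O(1)$. Substituting gives
$$\|M\|=O(1),\qquad\|\partial_bM\|=O(N^{-1/2}),\qquad\langle e,Mb\rangle=O(1).$$
Finally,
$$\frac{(N+D)|z|}{|z|^2+r^2}=\frac{|Z|}{\sigma}\sqrt{\frac SD}\ \frac{N+D}{|Z|^2+S}=\sigma^{-1}O(N^{1/2}).$$
Thus $V(\dot g_{\rm IPFM})\le C$ and $V(\dot g_{\rm SF})\le C(1+N/\sigma^2)\le2CN/\sigma^2$.

For an isotropic Gaussian, $\partial_ra$ is parallel to $a$. So $g^{(2)}=0$ and $V(\dot g_{\rm JVP})=2V(\dot g_{\rm IPFM})$. ∎

*Proof of Proposition 4.2.* Let $\delta=1/12$ and $s=D/S$. Subscripts $1,2$ now denote blocks. Put
$$\beta=\frac1{1+s},\qquad\gamma=\frac{\Lambda^2}{\Lambda^2+s},\qquad W_1=\beta|x_1|^2,\qquad W_2=\frac{\gamma|x_2|^2}{\Lambda^2}.$$
At $\theta=0$, the variables $W_i\sim\chi^2_{N_i}$ are independent of each other and of $s$.

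**Step 1: An exact formula.** The ratio $K_r(x-y)/K_r(x)$ lies between $(1+|y|/r)^{-(N+D)}$ and $(1+|y|/r)^{N+D}$. So the posterior moments of $y$ are bounded uniformly in $x$ and small $\theta$, and the same holds for $\partial_\theta a_{p_\theta}=-\operatorname{Cov}(y,\partial_\theta\log p_\theta(y)\mid x)$. Dominated convergence gives
$$U'(0)=-\mathbb E\big\langle\partial_\theta a_{p_\theta}|_{\theta=0},\ (y_1,-\delta y_2)\big\rangle.$$
Given $s$, the law of $x$ is Gaussian. Its $\theta$-score at zero is $h=h_1+h_2$, where
$$h_1=\beta(W_1-N_1),\qquad h_2=-\delta\gamma(W_2-N_2).$$
A block of prior variance $v$ has residual $\mathbb E[s/(v+s)\mid x]\,x_i$. Differentiating this expression gives
$$\begin{aligned}U'(0)={}&\mathbb E\Big[\mathbb E[W_1|x]\,\big(2\mathbb E[s\beta^2|x]+\operatorname{Cov}(\beta,h|x)\big)\Big]\\&+\delta\,\mathbb E\Big[\mathbb E[W_2|x]\,\big(2\delta\,\mathbb E[s\gamma^2|x]+\operatorname{Cov}(s\gamma,h|x)\big)\Big].\end{aligned}$$

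**Step 2: The limit $\Lambda\to\infty$.** Couple the models so that $x_2/\Lambda=\gamma^{-1/2}Z'$, with $Z'$ standard Gaussian and independent of $(s,x_1)$. The second block contributes the factor $\gamma^{N_2/2}e^{-\gamma|x_2/\Lambda|^2/2}$ to the posterior of $s$. This factor is at most one and tends to a positive limit that does not depend on $s$. The limit of $h_2$ does not depend on $s$ either.

So the conditional expectations converge almost surely, with the posterior of $s$ determined by $x_1$ alone. Since $s\in L^{4/3}$, the Jensen and Hölder inequalities bound both integrands in $L^{5/4}$, uniformly in $\Lambda$. Hence
$$U'(0)\to U_1+\delta N_2\big(2\delta\tau+\mathbb E[(s-\hat s)h_1]\big),\qquad\hat s=\mathbb E[s|x_1],$$
where
$$U_1=\mathbb E\big[2\,\mathbb E[W_1|x_1]\,\mathbb E[s\beta^2|x_1]+\mathbb E[\beta|x_1]\operatorname{Cov}(W_1,h_1|x_1)\big].$$
Using $s\beta^2\le\frac14$ and $|h_1|\le|W_1-N_1|$, we get $U_1\le\frac12N_1+2N_1$.

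**Step 3: The cross term is negative.** Let $\pi$ be the density of $s$. The score $h_1$ is twice the $s$-derivative of the log-likelihood of $x_1$. Integration by parts in $s$, with vanishing boundary terms, gives
$$\mathbb E[(s-\hat s)h_1]=-2-2\,\mathbb E[(s-\hat s)\,\pi'/\pi].$$
We have $\pi'/\pi=S(S-D-2)/(2D)$, so $\|\pi'/\pi\|_{L^4}\le C\sqrt D$.

The estimator $\tilde s=|x_1|^2/N_1-1$ has error $(1+s)(W_1/N_1-1)$. The norm $\|s\|_{L^{4/3}}$ is bounded uniformly in $D\ge3$. Therefore
$$\|s-\hat s\|_{L^{4/3}}\le2\|s-\tilde s\|_{L^{4/3}}\le C/\sqrt{N_1}.$$
By Hölder's inequality, $\mathbb E[(s-\hat s)h_1]\le-2+C\sqrt{D/N_1}\le-1$ when $N\ge C_0D$.

Since $\tau\le3$, we have $2\delta\tau\le\frac12$. Thus
$$\lim_{\Lambda\to\infty}U'(0)\le\frac52N_1-\frac{N_2}{24}\le\frac N{80}-\frac{199N}{4800}<-\frac N{40}.\qquad∎$$
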